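# RANDOMIZED PROJECTION METHODS WITHOUT LINEAR REGULARITY: DEPTH, PRECONDITIONING, AND CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized projection methods for convex feasibility converge linearly under stochastic linear regularity, and can be very slow without it. We ask how much of this behavior is due to the Euclidean inner product. The answer is given by the *depth* $\delta^*$ of the problem, the infimum over infeasible points of the probability of violating the sampled set. Let the feasible set be compact in $\mathbb R^n$ and let the distribution of the sets be arbitrary. We prove that for every $\varepsilon>0$ and every $\gamma<\delta^*/(n(n+1))$ there is an inner product in which linear regularity holds with constant $\gamma$ outside the $\varepsilon$-neighborhood of the feasible set. No regularity is assumed. No constant above $\delta^*$ has this property, and the factor $n(n+1)$ is optimal up to $9/4+o(1)$. Consequently, for every finite family of semialgebraic convex sets with nonempty compact intersection, the method reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations after one change of inner product, which does not depend on the starting point. For regular problems we determine the best achievable regularity constant up to the same factor, independently of the number of sets. For half-spaces this gives a one-sided version of Forster's theorem.

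**Key words.** convex feasibility, randomized projection methods, linear regularity, preconditioning, Tukey depth

**AMS subject classifications.** 90C25, 90C15, 65K05, 52A20

## 1. Introduction.

We consider the problem of finding a point in a nonempty compact convex set $\mathcal X\subset\mathbb R^n$. Following Necoara, Richtárik, and Patrascu [13], we access $\mathcal X$ through a *stochastic approximation*. This is a random closed convex set $\mathcal X_S\supseteq\mathcal X$, with $S\sim\mathbf P$, such that $S\mapsto\operatorname{dist}_{\mathcal X_S}(x)$ is measurable for every $x$. The sets $\mathcal X_S$ may be unbounded, and there may be uncountably many of them.

**1.1. Projection methods.** The randomized projection method (RPM) of [13] draws independent samples $S_1^k,\dots,S_N^k\sim\mathbf P$ and sets

$$x^{k+1}=x^k+\alpha\Big(\frac1N\sum_{i=1}^N\Pi_{\mathcal X_{S_i^k}}(x^k)-x^k\Big).\tag{1.1}$$

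Its analysis uses constants $\mu\ge0$ and $L\in(0,1]$ such that, for all $x$,

$$\mu\operatorname{dist}^2_{\mathcal X}(x)\le\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S}(x)\big],\tag{1.2}$$

$$\big\|\mathbf E[x-\Pi_{\mathcal X_S}(x)]\big\|^2\le L\,\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S}(x)\big].\tag{1.3}$$

One may always take $L=1$. Put $L_N=\frac1N+(1-\frac1N)L$. With $\alpha=1/L_N$, each iteration multiplies the expected squared distance to $\mathcal X$ by at most $1-\mu/L_N$.

**1.2. Regularity.** The requirement $\mu>0$ is called *stochastic linear regularity*. It already fails for a parabolic region and its tangent line [13, Example 3.6]. When $\mu=0$, the rate proved in [13] is sublinear, and it concerns the distance to $\mathcal X_S$ rather than to $\mathcal X$. Even when $\mu>0$, its value can be arbitrarily small for two sets in the plane.

**1.3. Inner product.** The representation, the sampling probabilities, and the step size are all treated as design parameters in [13], while the inner product is fixed. Yet one of the reformulations proposed there,

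$$\text{find }x\text{ such that }\mathbf P(x\in\mathcal X_S)=1,$$

involves no inner product. It has its own natural measure of difficulty,

$$\delta^*\overset{\text{def}}=\inf_{x\notin\mathcal X}\mathbf P(x\notin\mathcal X_S),\tag{1.4}$$

which we call the *depth*. Depth records only how often an infeasible point is detected. It ignores angles and tangency, and it is positive for every finite representation whose sets all have positive probability. *If the inner product may be chosen freely, is small depth the only obstacle to fast convergence?*

**1.4. Outline.** Section 2 summarizes the results. Section 3 collects basic properties of depth, and section 4 proves the main theorem. Section 5 derives convergence rates, and section 6 shows that the dependence on the dimension has the optimal order.

**1.5. Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $t_+=\max\{t,0\}$. For $B\succ0$, let $\|x\|_B=\sqrt{x^\top Bx}$, and let $\operatorname{dist}_{\mathcal C,B}$ be the corresponding distance to a set $\mathcal C$. By RPM$(B)$ we mean (1.1) with projections in this norm. In that case $L$ refers to (1.3) in the same norm. The largest constant in (1.2) for this norm is $\mu(B)$. Measurability of the random sets and distances used below follows from the standard calculus in [14, Chapter 14]. Throughout,

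$$d=\dim\mathcal X,\qquad r=n-d,\qquad D=\max\{d^2,\ r(r+1)\}\le n(n+1).$$

## 2. Contributions.

We answer the question of section 1.3 affirmatively, in the following sense.

**2.1. Depth replaces regularity.** For every $\gamma<\delta^*/D$ and every $\varepsilon>0$, there is $B\succ0$ whose unit ball lies in $\varepsilon\mathbb B$ and for which

$$\gamma\operatorname{dist}^2_{\mathcal X,B}(x)\le\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S,B}(x)\big]\quad\text{whenever }\operatorname{dist}_{\mathcal X,B}(x)\ge1.\tag{2.1}$$

No $\gamma>\delta^*$ has this property (Lemma 3.2 and Theorem 4.2). *The constant $\gamma$ depends only on the depth and the dimension, and in particular not on $\varepsilon$.* For regular problems we can let $\varepsilon\to0$, which determines $\sup_B\mu(B)$ up to the factor $D$ (Corollary 4.3).

**2.2. Convergence rates.** It follows that RPM$(B)$ contracts at the rate $1-\gamma/L_N$ until it reaches accuracy $\varepsilon$. Tangency of the sets enters the iteration count only inside a logarithm, through a modulus $\omega$ which exists at every level $\delta<\delta^*$ (Definition 3.1). Table 1 compares the resulting bounds.

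**Table 1.** *Iterations needed for $\mathbf E[\operatorname{dist}^2_{\mathcal X}(x^k)]\le2\varepsilon^2$ as $\varepsilon\to0$, from starting points in a bounded set. The last column follows from Theorem 5.1 and Corollary 4.3.*

| Modulus at level $\delta$ | Euclidean inner product | Suitable inner product |
|---|---|---|
| arbitrary $\omega$ | no rate for this distance in [13] | $O\big(\frac{n^2}{\delta}\log\frac1{\omega(c\,\omega(c\varepsilon))}\big)$ |
| Hölder, exponent $p>1$ | can be $\Omega(\varepsilon^{2-2p})$ | $O\big(\frac{n^2p^2}{\delta}\log\frac1\varepsilon\big)$ |
| linear | $O\big(\frac{L_N}{\mu}\log\frac1\varepsilon\big)$ | $O\big(\frac{n^2}{\delta}\log\frac1\varepsilon\big)$, with $B$ independent of $\varepsilon$ |

**2.3. Optimality and scope.** We construct a problem of depth $1/4$ on which RPM$(B)$ needs $\Omega(n^2)$ iterations for every inner product, every minibatch size, and every step size up to $1/L_N$ (Theorem 6.1).

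Our upper bounds are existence results. The matrix $B$ comes from a fixed point theorem, and we give no efficient way to compute it. Projections in the norm $\|\cdot\|_B$ may also cost more than Euclidean ones.

**2.4. Related work.** For finitely many sets and a fixed inner product, sublinear rates without linear regularity are known for semialgebraic sets [2], for semidefinite feasibility [5], and under general error bounds [12]. The inner product appears as a parameter of randomized methods for linear systems in [8].

Goffin [7] showed that a fixed ellipsoidal norm can make the maximal distance relaxation method polynomial. When $\mathcal X$ has interior, our result follows from John's theorem [10] and the classical homothety argument of [9], and we claim no novelty for that case. For finitely many half-spaces meeting in a point, the rescaling lemma of Dadush, Végh, and Zambelli [4] yields a margin of order $1/n$ for the *most violated* constraint. The resulting bound on $\mu$ deteriorates with the number of constraints.

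The closest result that is independent of the number of sets is Forster's theorem [6]. It gives $\mu(B)=1/n$ for uniformly sampled hyperplanes in general position through a point. It is used in [3] to construct points of large depth, whereas we pass from depth to conditioning. Our fixed point equation is modeled on those of Forster and Tyler [15]. The difference is that we make the *poorly detected points* isotropic, rather than the normals of the constraints. This is what lets us treat one-sided, curved, and mutually tangent sets.

## 3. Depth of a stochastic approximation.

We will repeatedly use one consequence of convexity. If $\mathcal C$ is convex and $v\in\mathcal C$, then in any norm

$$\operatorname{dist}_{\mathcal C}(v+tu)\ge t\operatorname{dist}_{\mathcal C}(v+u)\qquad\forall t\ge1.\tag{3.1}$$

To control the size of $B$, we need a quantitative form of (1.4).

**Definition 3.1.** *Let $\delta>0$. A nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ is a $\delta$-modulus if*

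$$\mathbf P\big(\operatorname{dist}_{\mathcal X_S}(x)\ge\omega(s)\big)\ge\delta\quad\text{whenever }\operatorname{dist}_{\mathcal X}(x)\ge s.\tag{3.2}$$

*It is linear if $\omega(s)=\kappa s$, and Hölder with exponent $p$ if $\omega(s)=\kappa\min\{s,1\}^p$, for some $\kappa>0$.*

Since $\mathcal X\subseteq\mathcal X_S$, every modulus satisfies $\omega(s)\le s$. By (3.1) with $v=\Pi_{\mathcal X}(x)$, it suffices to check (3.2) when $\operatorname{dist}_{\mathcal X}(x)=s$. The next lemma shows that having a modulus is not an additional assumption.

**Lemma 3.2.** *A $\delta$-modulus exists for every $0<\delta<\delta^*$.*

*Proof.* Fix $s>0$. For each $x$ in the compact set $\{\operatorname{dist}_{\mathcal X}=s\}$, choose $\eta_x>0$ with $\mathbf P(\operatorname{dist}_{\mathcal X_S}(x)\ge2\eta_x)\ge\delta$. The same bound holds with threshold $\eta_x$ on the ball of radius $\eta_x$ about $x$. A finite subcover gives one positive threshold for which (3.2) holds. Let $\omega(s)$ be half the supremum of all such thresholds. This function is positive and nondecreasing. ∎

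**Lemma 3.3.** *The following statements hold.*

(i) *If $\mathcal X=\bigcap_{i=1}^m\mathcal X_i$, the sets $\mathcal X_i$ are semialgebraic, and each has probability at least $p_{\min}>0$, then there is a Hölder $p_{\min}$-modulus.*

(ii) *If $\mathcal X$ and all the sets $\mathcal X_S$ are polyhedra, then there is a linear $\delta$-modulus for every $0<\delta<\delta^*$.*

*Proof.* (i) On the compact set $\{\operatorname{dist}_{\mathcal X}\le1\}$, the continuous semialgebraic functions $\max_i\operatorname{dist}_{\mathcal X_i}$ and $\operatorname{dist}_{\mathcal X}$ have the same zeros. The Łojasiewicz inequality [1, Corollary 2.6.7] gives $\max_i\operatorname{dist}_{\mathcal X_i}\ge\kappa\operatorname{dist}^p_{\mathcal X}$ there. Inequality (3.1) handles the remaining points.

(ii) Fix a face $F$ of $\mathcal X$. The normal cone $N_F$ of $\mathcal X$ and the tangent cone $T_{S,F}$ of $\mathcal X_S$ are the same at all points $v$ of the relative interior of $F$. For a unit vector $u\in N_F$, polyhedrality gives

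$$\{u\notin T_{S,F}\}=\bigcap_{j\ge1}\{v+u/j\notin\mathcal X_S\}.$$

The events on the right decrease, and each has probability at least $\delta^*$. Hence $\mathbf P(u\notin T_{S,F})\ge\delta^*$. There are finitely many faces, so the covering argument of Lemma 3.2 gives $\kappa>0$ with $\mathbf P(\operatorname{dist}_{T_{S,F}}(u)\ge\kappa)\ge\delta$ for all such $F$ and $u$. Finally, every $x\notin\mathcal X$ has the form $v+su$ with $s=\operatorname{dist}_{\mathcal X}(x)$, and $\operatorname{dist}_{\mathcal X_S}(x)\ge s\operatorname{dist}_{T_{S,F}}(u)$. ∎

## 4. Choice of the inner product.

We first treat sets whose intersection is essentially a single point. We then apply that result in the directions orthogonal to $\mathcal X$.

**4.1. A single point.** We use Kakutani's theorem [11]: a set-valued map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

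**Theorem 4.1.** *Let $r\ge1$ and $0<\gamma<\delta/(r(r+1))$. There is $C\ge1$, depending only on $r$ and $\gamma/\delta$, with the following property. Let $\mathcal Z_S\subseteq\mathbb R^r$ be a random closed convex set containing $0$, and let $0<\eta\le s$ satisfy*

$$\mathbf P\big(\operatorname{dist}_{\mathcal Z_S}(z)\ge\eta\big)\ge\delta\quad\text{whenever }\|z\|\ge s.\tag{4.1}$$

*Then there is $G\succ0$ whose unit ball lies between $\eta\mathbb B$ and $Cs\mathbb B$, such that*

$$\mathbf E\big[\operatorname{dist}^2_{\mathcal Z_S,G}(z)\big]\ge\gamma\|z\|_G^2\quad\text{whenever }\|z\|_G\ge1.\tag{4.2}$$

*Proof.* Choose $\tau\in(0,1/2)$ such that

$$\frac1{r(r+1)}-8\tau>\frac\gamma\delta.\tag{4.3}$$

Put $\rho=\sqrt r\,s/\tau^2$ and $C=2\sqrt r/\tau^2$, and consider the compact convex set

$$\mathcal D=\{\eta^2I+\rho^2M:\ M\succeq0,\ \operatorname{tr}M=1\}.$$

For $\Sigma\in\mathcal D$, the unit ball of $\|\cdot\|_{\Sigma^{-1}}$ lies between $\eta\mathbb B$ and $Cs\mathbb B$. Define the set of poorly detected points

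$$\mathcal U(\Sigma)=\Big\{z:\ \|z\|_{\Sigma^{-1}}=1,\ \ \mathbf E\big[\operatorname{dist}^2_{\mathcal Z_S,\Sigma^{-1}}(z)\big]\le\gamma\Big\}.$$

If some $\mathcal U(\Sigma)$ is empty, then $G=\Sigma^{-1}$ satisfies (4.2), by (3.1) with $v=0$. Suppose, for a contradiction, that none is empty.

*Step 1: an ellipsoid generated by its own poorly detected points.* Define

$$\Phi(\Sigma)=\eta^2I+\rho^2\operatorname{conv}\big\{zz^\top/\|z\|^2:\ z\in\mathcal U(\Sigma)\big\}\subseteq\mathcal D.$$

The distances in the definition of $\mathcal U$ are continuous in $(\Sigma,z)$ and at most $1$. By dominated convergence, $\mathcal U$ has a closed graph. Its values lie in $\{\eta\le\|z\|\le Cs\}$, so Carathéodory's theorem shows that $\Phi$ also has a closed graph.

Let $\Sigma$ be a fixed point of $\Phi$. There are finitely many points $z_j\in\mathcal U(\Sigma)$, weights $\nu_j\ge0$ summing to one, and $\lambda>0$ such that

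$$\Sigma=\eta^2I+\lambda\sum_j\nu_jz_jz_j^\top.\tag{4.4}$$

Multiplying by $\Sigma^{-1}$ and taking traces gives $r=\eta^2\operatorname{tr}\Sigma^{-1}+\lambda$. Thus $\lambda\le r$.

*Step 2: a test point.* Let $\bar z=\sum_j\nu_jz_j$. Let $w$ be a longest semiaxis of the unit ball of $\|\cdot\|_{\Sigma^{-1}}$, with its sign chosen so that $\langle w,\bar z\rangle\ge0$. Then $\|w\|^2=\lambda_{\max}(\Sigma)\ge\rho^2/r$. The point $y=\tau(\bar z+\tau w)$ therefore satisfies

$$\|y\|\ge\tau^2\|w\|\ge s,\qquad\|y\|_{\Sigma^{-1}}\le2\tau.$$

By (4.1), the event $A=\{\operatorname{dist}_{\mathcal Z_S}(y)\ge\eta\}$ has probability at least $\delta$.

*Step 3: a set that detects $y$ also detects the points $z_j$.* Fix $S\in A$. Let $a$ be the positive multiple of $y-\Pi_{\mathcal Z_S}(y)$ with $a^\top\Sigma a=1$, where the projection is Euclidean. Put $h=\sup_{z\in\mathcal Z_S}\langle a,z\rangle\ge0$. Then

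$$0<h+\eta\|a\|\le\langle a,y\rangle\le2\tau.\tag{4.5}$$

The numbers $\xi_j=\langle a,z_j\rangle$ lie in $[-1,1]$. Since $\langle a,y\rangle>0$ and $\langle a,w\rangle\le1$, we have $\sum_j\nu_j\xi_j\ge-\tau$. From (4.4) and (4.5),

$$\sum_j\nu_j\xi_j^2=\frac{1-\eta^2\|a\|^2}{\lambda}\ge\frac{1-4\tau^2}{r}.$$

For $\xi\ge-1$ we have the elementary inequality

$$\xi_+^2\ge\frac{(2r+1)\xi^2+2r\xi-1}{(r+1)^2}.$$

Indeed, the numerator equals $(\xi+1)((2r+1)\xi-1)$, which is nonpositive on $[-1,0]$. For $\xi\ge0$, the difference of the two sides is $(r\xi-1)^2/(r+1)^2$. Averaging gives

$$\sum_j\nu_j(\xi_j)_+^2\ge\frac1{r(r+1)}-3\tau^2-\frac\tau2\ge\frac1{r(r+1)}-4\tau.$$

The set $\mathcal Z_S$ lies in the half-space $\{\langle a,\cdot\rangle\le h\}$, so

$$\operatorname{dist}^2_{\mathcal Z_S,\Sigma^{-1}}(z_j)\ge(\xi_j-h)_+^2\ge(\xi_j)_+^2-2h.$$

Since $h\le2\tau$, we conclude that

$$\sum_j\nu_j\operatorname{dist}^2_{\mathcal Z_S,\Sigma^{-1}}(z_j)\ge\frac1{r(r+1)}-8\tau\qquad\forall S\in A.$$

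By (4.3) and $\mathbf P(A)\ge\delta$, the expectation of the left-hand side exceeds $\gamma$. This contradicts $z_j\in\mathcal U(\Sigma)$ for all $j$. ∎

**4.2. General feasible sets.** We can now prove the main result.

**Theorem 4.2.** *Let $\omega$ be a $\delta$-modulus and let $0<\gamma<\delta/D$. There is $c\in(0,1]$, depending only on $\mathcal X$ and $\gamma/\delta$, such that for every $\varepsilon\in(0,1]$ some $B\succ0$ satisfies (2.1) and*

$$\frac{\|x\|}{\varepsilon}\le\|x\|_B\le\frac{\|x\|}{\omega(c\,\omega(c\varepsilon))}\qquad\forall x\in\mathbb R^n.\tag{4.6}$$

*If $\mathcal X$ is a point, the last denominator can be replaced by $\omega(c\varepsilon)$.*

*Conversely, let $\gamma>0$ be any constant such that, for every $\varepsilon\in(0,1]$, some $B$ satisfies (2.1) and the first inequality in (4.6). Then $\gamma\le\delta^*$.*

*Proof.* For the converse, take $x\notin\mathcal X$ and $\varepsilon\le\operatorname{dist}_{\mathcal X}(x)$. Then (2.1) applies at $x$, and its right-hand side is at most $\mathbf P(x\notin\mathcal X_S)\operatorname{dist}^2_{\mathcal X,B}(x)$.

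If $d=0$, translate $\mathcal X$ to the origin and apply Theorem 4.1 with $s=\varepsilon/C$ and $\eta=\omega(s)$. This gives the claim with $c=1/C$.

Assume now that $d\ge1$. By John's theorem [10], after a translation there is an ellipsoid $J$ centered at $0$ such that

$$J\subseteq\mathcal X\subseteq dJ.$$

Let $V=\operatorname{span}\mathcal X$ and $W=V^\perp$, and let $|\cdot|_J$ be the norm on $V$ with unit ball $J$. Choose $\varrho>0$ and $R\ge1$ with $\varrho\mathbb B\cap V\subseteq J\subseteq R\mathbb B$. Fix $\gamma'\in(\gamma,\delta/D)$ and $\theta\in(0,1/5)$ with $\gamma'(1-5\theta)\ge\gamma$. If $r=0$, omit everything concerning $W$ below and put $C_1=1$.

*Step 1: definition of $B$.* Let $C$ be the constant of Theorem 4.1 for $\gamma'$, and let $C_1=(d+3)C$. Put

$$t=\frac\varepsilon R,\qquad\sigma=\frac{\theta t}{d},\qquad s=\frac{\theta\,\omega(\varrho\sigma)}{2C_1},\qquad\mathcal Z_S=(d+3)(\mathcal X_S\cap W).$$

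For $z\in W$ we have $\operatorname{dist}_{\mathcal X}(z)=\|z\|$. Hence, if $\|z\|\ge(d+3)s$, then $\operatorname{dist}_{\mathcal Z_S}(z)\ge\omega(s)$ with probability at least $\delta$. Theorem 4.1 gives a norm $\|\cdot\|_G$ on $W$ that satisfies (4.2) with $\gamma'$. The semiaxes of its unit ball lie in $[\omega(s),C_1s]$. Define

$$\|y+z\|_B^2=t^{-2}|y|_J^2+\theta^2\|z\|_G^2,\qquad y\in V,\ z\in W.$$

The semiaxes of this unit ball lie in $[\varrho t,\varepsilon]$ along $V$, and in $[\omega(s),\omega(\varrho\sigma)]$ along $W$. Moreover,

$$\omega(s)\le s\le\omega(\varrho\sigma)\le\varrho t\le\varepsilon.$$

This proves (4.6) with $c=\min\{\theta/(2C_1),\ \theta\varrho/(dR)\}$.

By (3.1), applied from the $B$-projection onto $\mathcal X$, it suffices to prove (2.1) when $\operatorname{dist}_{\mathcal X,B}(x)=1$. Write $x=y+z$ with $y\in V$ and $z\in W$, and put

$$\beta_1=t^{-1}\min_{v\in\mathcal X}|y-v|_J,\qquad\beta_2=\theta\|z\|_G.$$

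Then $\beta_1^2+\beta_2^2=1$. Let $y_S+z_S$ be the $B$-projection of $x$ onto $\mathcal X_S$, decomposed in the same way. It lies within $B$-distance $1$ of $x$, so

$$|y_S|_J\le d+2,\qquad\|z_S\|\le\frac{2C_1s}{\theta}=\omega(\varrho\sigma).\tag{4.7}$$

*Step 2: the component in $W$.* By (4.7), the point $-y_S/(d+2)$ belongs to $J\subseteq\mathcal X_S$. Its convex combination with $y_S+z_S$, with weights $\frac{d+2}{d+3}$ and $\frac1{d+3}$, equals $z_S/(d+3)$. Hence $z_S\in\mathcal Z_S$. Using (4.2) when $\beta_2\ge\theta$, and nonnegativity otherwise, we obtain

$$\mathbf E\big[\theta^2\|z-z_S\|_G^2\big]\ge\gamma'(\beta_2^2-\theta).\tag{4.8}$$

*Step 3: the component in $V$.* Suppose that $\beta_1>\theta$. Let $g$ be the gauge of $\mathcal X$ in $V$, and write $g(y)=1+\ell$ with $\ell>0$. Since $y/(1+\ell)\in\mathcal X\subseteq dJ$, we have $t\beta_1\le d\ell$. In particular $\ell>\sigma$. Consider

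$$y'=\frac{1+\sigma}{1+\ell}\,y.$$

The function $g$ is $1/\varrho$-Lipschitz and $g(y')=1+\sigma$, so $\operatorname{dist}_{\mathcal X}(y')\ge\varrho\sigma$. With probability at least $\delta$, there is therefore a Euclidean unit vector $a$ such that

$$\langle a,y'\rangle\ge h+\omega(\varrho\sigma),\qquad h=\sup_{u\in\mathcal X_S}\langle a,u\rangle\ge0.$$

On this event, (4.7) gives $\langle a,y_S\rangle\le h+\|z_S\|\le\langle a,y'\rangle$. Also, $J\subseteq\mathcal X_S$ gives $\langle a,u\rangle\le h|u|_J\le\langle a,y'\rangle|u|_J$ for all $u\in V$. Thus

$$\langle a,y'\rangle\,|y-y_S|_J\ge\langle a,y-y_S\rangle\ge\langle a,y-y'\rangle=\frac{\ell-\sigma}{1+\sigma}\langle a,y'\rangle.$$

Divide by $t\langle a,y'\rangle>0$, and use $\sigma\le\theta$ and $\beta_1\le1$, to get

$$t^{-1}|y-y_S|_J\ge\frac{\beta_1-\theta}{d(1+\theta)}\ge\frac{\beta_1-2\theta}{d}.$$

Consequently,

$$\mathbf E\big[t^{-2}|y-y_S|_J^2\big]\ge\frac{\delta}{d^2}(\beta_1-2\theta)_+^2\ge\gamma'(\beta_1^2-4\theta).\tag{4.9}$$

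This bound also holds, trivially, when $\beta_1\le\theta$. Adding (4.8) and (4.9) yields $\mathbf E[\operatorname{dist}^2_{\mathcal X_S,B}(x)]\ge\gamma'(1-5\theta)\ge\gamma$. ∎

**4.3. Regular problems.** Let $\delta_{\rm lin}$ be the supremum of the levels $\delta$ that admit a linear modulus, with $\delta_{\rm lin}=0$ if there are none. This number is invariant under invertible affine maps. By Lemma 3.3(ii), it equals $\delta^*$ for polyhedral sets.

**Corollary 4.3.** *Every stochastic approximation of $\mathcal X$ satisfies*

$$\frac{\delta_{\rm lin}}{D}\le\sup_{B\succ0}\mu(B)\le\delta_{\rm lin}.$$

*Proof.* Let $\omega(s)=\kappa s$ be a $\delta$-modulus, let $0<\gamma<\delta/D$, and let $B_\varepsilon$ be given by Theorem 4.2. By (4.6),

$$I\preceq\varepsilon^2B_\varepsilon\preceq(c\kappa)^{-4}I.$$

Along some sequence $\varepsilon\to0$, these matrices converge to a matrix $B\succ0$. For fixed $x\notin\mathcal X$, the inequality in (2.1) holds for all small $\varepsilon$, and it is unchanged when the matrix is multiplied by a positive scalar. Passing to the limit gives $\mu(B)\ge\gamma$.

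For the upper bound, fix $B$ with $\mu(B)>0$. For $x\notin\mathcal X$, the ratio $\zeta=\operatorname{dist}_{\mathcal X_S,B}(x)/\operatorname{dist}_{\mathcal X,B}(x)$ lies in $[0,1]$ and satisfies $\mathbf E[\zeta^2]\ge\mu(B)$. Thus $\mathbf P(\zeta\ge\eta)\ge\mu(B)-\eta^2$. By equivalence of norms, there is a linear modulus at this level for every small $\eta>0$. ∎

For half-spaces through the origin, $\delta^*$ is the Tukey depth of the origin with respect to the law of the normal vector, defined using open half-spaces. We obtain a one-sided counterpart of Forster's theorem.

**Corollary 4.4.** *Let $a$ be a random nonzero vector in $\mathbb R^n$ with $\mathbf P(\langle a,x\rangle>0)\ge\delta>0$ for all $x\ne0$. For every $\gamma<\delta/(n(n+1))$, there is an invertible matrix $T$ such that*

$$\mathbf E\left[\Big\langle\frac{Ta}{\|Ta\|},x\Big\rangle_+^2\right]\ge\gamma\|x\|^2\qquad\forall x\in\mathbb R^n.$$

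*Proof.* Apply Lemma 3.3(ii) and Corollary 4.3 to $\mathcal X=\{0\}$ and the half-spaces $\{\langle a,\cdot\rangle\le0\}$. The $B$-distance from $u$ to such a half-space is $\langle a,u\rangle_+/\|B^{-1/2}a\|$. Take $T=B^{-1/2}$ and $u=Tx$. ∎

**Discussion.** These results bear on the questions of representation and importance raised in [13]. Up to the factor $D$, the best sampling distribution for (2.1) is the one maximizing $\delta^*$. Finding it is a fractional covering problem: cover the complement of $\mathcal X$ by the complements of the available sets. The effect of blocks is also explicit, since intersecting $q$ independent samples changes the depth to $1-(1-\delta^*)^q$.

## 5. Convergence rates.

We use the following inequality from [13, Theorem 6.2], which requires no regularity. A linear change of variables shows that it holds in every inner product. If $0<\alpha<2/L_N$ and $x^*\in\mathcal X$, then

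$$\mathbf E\big[\|x^{k+1}-x^*\|_B^2\mid x^k\big]\le\|x^k-x^*\|_B^2-\alpha(2-\alpha L_N)\,\mathbf E_S\big[\operatorname{dist}^2_{\mathcal X_S,B}(x^k)\big].\tag{5.1}$$

**Theorem 5.1.** *Let $\omega$, $\gamma$, $c$, $\varepsilon$, and $B$ be as in the first part of Theorem 4.2. From every starting point, RPM$(B)$ with $\alpha=1/L_N$ satisfies*

$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X,B}(x^k)\big]\le\Big(1-\frac\gamma{L_N}\Big)^k\operatorname{dist}^2_{\mathcal X,B}(x^0)+1.\tag{5.2}$$

*In particular, the Euclidean error satisfies $\mathbf E[\operatorname{dist}^2_{\mathcal X}(x^k)]\le2\varepsilon^2$ as soon as*

$$k\ge\frac{2L_N}{\gamma}\log\frac{\operatorname{dist}_{\mathcal X}(x^0)}{\omega(c\,\omega(c\varepsilon))}.$$

*Proof.* Take $x^*$ in (5.1) to be the $B$-projection of $x^k$ onto $\mathcal X$. At a point with $\operatorname{dist}_{\mathcal X,B}=1$, inequalities (5.1) and (2.1) give $0\le1-\gamma/L_N$. Next, (2.1) implies that for every $x$,

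$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S,B}(x)\big]\ge\gamma\big(\operatorname{dist}^2_{\mathcal X,B}(x)-1\big).$$

Hence $\Delta_k=\mathbf E[\operatorname{dist}^2_{\mathcal X,B}(x^k)]$ satisfies $\Delta_{k+1}-1\le(1-\gamma/L_N)(\Delta_k-1)$, which proves (5.2). The last statement follows from (4.6). ∎

Combining this theorem with Lemma 3.3(i) gives the following result.

**Corollary 5.2.** *Let $m$ closed convex semialgebraic sets with nonempty compact intersection be sampled uniformly, and let $p$ be the exponent from Lemma 3.3(i). For every $\varepsilon\in(0,1]$ there is $B\succ0$ such that, from every $x^0$, RPM$(B)$ with $N=1$ and $\alpha=1$ reaches $\mathbf E[\operatorname{dist}^2_{\mathcal X}(x^k)]\le2\varepsilon^2$ within*

$$O\Big(mn^2\Big(p^2\log\frac1\varepsilon+\log\big(1+\operatorname{dist}_{\mathcal X}(x^0)\big)+K\Big)\Big)$$

*iterations. Here $K$ depends only on the sets, and the implied constant is absolute.*

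The next lemma gives lower bounds on the number of iterations.

**Lemma 5.3.** *For every $B\succ0$ and $0<\alpha\le1/L_N$, RPM$(B)$ satisfies*

$$\mathbf E\big[\|x^k-x^0\|_B^2\big]\le k\alpha\,\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S,B}(x^0)\big].$$

*Proof.* All norms, inner products, and projections in this proof refer to $B$. Condition on $x^k$, and put $u_S=x^k-\Pi_{\mathcal X_S}(x^k)$ and $b_S=\operatorname{dist}_{\mathcal X_S}(x^0)$. The optimality condition for the projection gives

$$\langle u_S,x^k-x^0\rangle\ge\|u_S\|^2+\langle u_S,\Pi_{\mathcal X_S}(x^0)-x^0\rangle\ge\|u_S\|^2-\|u_S\|b_S.$$

By (1.3), the average of $N$ independent copies of $u_S$ has second moment at most $L_N\mathbf E[\|u_S\|^2]$. Since $\alpha L_N\le1$, the expected increase of $\|x^k-x^0\|^2$ in one step is at most

$$\alpha\,\mathbf E\big[2\|u_S\|b_S-\|u_S\|^2\big]\le\alpha\,\mathbf E[b_S^2].$$

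Summing over the steps proves the claim. ∎

*Example 5.4.* Consider the sets of [13, Example 3.6],

$$\mathcal X_1=\{x:|x_1|^p\le x_2\},\qquad\mathcal X_2=\{x:x_2=0\},\qquad p>1,$$

with equal probabilities, $N=1$, and $\alpha=1$. At $x^0=(3\varepsilon,0)$, both sets are within distance $(3\varepsilon)^p$. By Lemma 5.3, any inner product chosen independently of $\varepsilon$ needs $\Omega(\varepsilon^{2-2p})$ iterations to reach mean squared error $2\varepsilon^2$.

On the other hand, a point within distance $\eta\le1$ of both sets has norm at most $4\eta^{1/p}$. So there is a Hölder $\frac12$-modulus with exponent $p$, and Theorem 4.2 applies with any $\gamma<1/12$. Since $\mathcal X$ is a point, the resulting inner product needs only $O(p\log(1/\varepsilon))$ iterations, uniformly over starting points in $\mathbb B$.

## 6. Optimality of the dimension factor.

Forster's theorem loses only a factor of order $n$ for hyperplanes. For one-sided constraints, a factor of order $n^2$ is unavoidable.

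**Theorem 6.1.** *For every $n\ge2$, there is a stochastic approximation of $\mathcal X=\{0\}\subset\mathbb R^n$ by polyhedral cones, with $\delta^*=\delta_{\rm lin}=1/4$, such that the following hold for every $B\succ0$.*

(i) *Any constant $\gamma$ satisfying (2.1) obeys $\gamma\le9\delta^*/(2n-3)^2$.*

(ii) *There is a unit vector $x^0$ such that, for all $N\ge1$ and $0<\alpha\le1/L_N$, RPM$(B)$ satisfies*

$$\mathbf E\big[\|x^k\|_B^2\big]\ge\frac14\|x^0\|_B^2\quad\text{and}\quad\mathbf E\big[\|x^k\|^2\big]\ge\frac1{4n}\qquad\text{for all }k\le\frac{(2n-3)^2}{36}.$$

*Proof.* With probability $1/4$, let $\mathcal X_S=\mathbb R^n_+$. Otherwise, draw $i$ uniformly from $\{1,\dots,n\}$ and, independently, $t$ uniformly from $(0,3/2)$, and let $\mathcal X_S$ be

$$\mathcal H_{i,t}=\Big\{x:\ x_i\ge\frac tn\sum_{l=1}^nx_l\Big\}.$$

A point outside the orthant is detected with probability at least $1/4$. For nonzero $x\ge0$, the numbers $z_i=nx_i/\sum_lx_l$ have mean one, so

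$$\mathbf P(x\notin\mathcal X_S)=\frac34\cdot\frac1n\sum_{i=1}^n\Big(1-\frac{2z_i}3\Big)_+\ge\frac14.$$

Equality holds at $x=\mathbf 1$, the all-ones vector. Thus $\delta^*=1/4$, and $\delta_{\rm lin}=\delta^*$ by Lemma 3.3(ii).

(i) Let $e_j$ be a coordinate vector of largest $B$-norm. The normal $a=\frac tn\mathbf 1-e_i$ of $\mathcal H_{i,t}$ satisfies

$$\langle a,e_j\rangle_+\le\frac tn,\qquad\|a\|_{B^{-1}}\ge\frac{|\langle a,e_i\rangle|}{\|e_i\|_B}\ge\frac{1-t/n}{\|e_j\|_B}.$$

Hence the $B$-distance from $e_j$ to $\mathcal H_{i,t}$ is at most $t\|e_j\|_B/(n-3/2)$. Since $e_j\in\mathbb R^n_+$ and $\mathbf E[t^2]=3/4$, we get

$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S,B}(e_j)\big]\le\frac{9}{4(2n-3)^2}\|e_j\|_B^2.\tag{6.1}$$

All the sets are cones, so the same bound holds for every positive multiple of $e_j$. This proves (i).

(ii) For a closed convex cone, the $B$-projection satisfies $\langle x-\Pi_{\mathcal X_S}(x),x\rangle_B=\operatorname{dist}^2_{\mathcal X_S,B}(x)$. Together with (1.3) and the Cauchy–Schwarz inequality, this gives

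$$\mathbf E\big[\operatorname{dist}^2_{\mathcal X_S,B}(x)\big]\le L\|x\|_B^2.$$

The $B$-projection of $x=-B^{-1}e_1$ onto the orthant is $0$. Therefore $L_N\ge L\ge1/4$, and so $\alpha\le4$.

Take $x^0=e_j$. By Lemma 5.3 and (6.1), we have $\mathbf E[\|x^k-e_j\|_B^2]\le\frac14\|e_j\|_B^2$ in the stated range of $k$. The triangle inequality in $L^2$ gives the first bound. The second follows from the first because $\|x\|_B\le\|e_j\|_B\sum_l|x_l|\le\sqrt n\,\|e_j\|_B\|x\|$. ∎

*Remark 6.2.* Half-spaces suffice for (i). Sample each constraint $x_i\ge0$ with probability $1/(n+3)$, and a random $\mathcal H_{i,t}$ with probability $3/(n+3)$. The same computation gives $\delta^*=1/(n+3)$ and $\gamma\le9\delta^*/(2n-3)^2$. Thus Corollary 4.4 also has the optimal order.

Theorems 4.2 and 6.1 place the best universal dimension factor between $(2n-3)^2/9$ and $n(n+1)$. We do not know its leading constant, or whether the dependence on $\omega$ can be removed from the iteration count in Theorem 5.1.

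## REFERENCES

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] J. M. Borwein, G. Li, and L. Yao, *Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets*, SIAM J. Optim., 24 (2014), pp. 498–527.

[3] *Centerpoints, Tverberg Partitions and Colorful Choices via Forster Decomposition*, preprint, arXiv:2612.19446, 2026.

[4] D. Dadush, L. A. Végh, and G. Zambelli, *Rescaling algorithms for conic feasibility*, Math. Oper. Res., 45 (2020), pp. 732–754.

[5] D. Drusvyatskiy, G. Li, and H. Wolkowicz, *A note on alternating projections for ill-posed semidefinite feasibility problems*, Math. Program., 162 (2017), pp. 537–548.

[6] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

[7] J.-L. Goffin, *Variable metric relaxation methods, part II: The ellipsoid method*, Math. Program., 30 (1984), pp. 147–162.

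[8] R. M. Gower and P. Richtárik, *Randomized iterative methods for linear systems*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1660–1690.

[9] L. Gubin, B. Polyak, and E. Raik, *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., 7 (1967), pp. 1–24.

[10] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 1948, pp. 187–204.

[11] S. Kakutani, *A generalization of Brouwer's fixed point theorem*, Duke Math. J., 8 (1941), pp. 457–459.

[12] T. Liu and B. F. Lourenço, *Convergence analysis under consistent error bounds*, Found. Comput. Math., 24 (2024), pp. 429–479.

[13] I. Necoara, P. Richtárik, and A. Patrascu, *Randomized projection methods for convex feasibility: Conditioning and convergence rates*, SIAM J. Optim., 29 (2019), pp. 2814–2852.

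[14] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist., 15 (1987), pp. 234–251.
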